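# How Small Can the Bias of a Constant-Cost Estimator Based on the Sufficient Statistic Be in the Curie-Weiss Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballesteros, Naumkin and Toth estimate the coupling parameter of a Curie-Weiss model with $N$ voters by a function of the sufficient statistic whose cost does not depend on $N$. The price is a bias which vanishes only as $N\to\infty$. We study how fast it can vanish. Consider functions of the sufficient statistic which, on each of boundedly many intervals, solve an algebraic differential equation of order $r$ and degree $d$ and have a monotone $r$-th derivative. The coefficients may depend arbitrarily on $N$. Every fixed programme built from arithmetic, comparisons, exponentials, logarithms, and classical special functions on compact intervals computes such a function. We prove that, for large $N$, the bias is at least $cN^{-K}$ somewhere in any given parameter interval, with $K=O_r(d^{9r+12})$. Conversely, on compact intervals inside the high or the low temperature regime, bias $O(N^{-k})$ is attainable with $k$ of order $d^{r/2}$. On these intervals, constant cost therefore buys every power of $1/N$ and nothing smaller. In the critical window, programmes without special functions have worst-case bias at least of order $N^{-1/2}$, as does a constant guess.

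**MSC 2020**: 62F10, 82B20, 12H05, 03C64

**Keywords**: Curie-Weiss model, Large population approximation, Maximum likelihood estimator, Bias, Algebraic differential equations, Critical window

## 1 Introduction

The Curie-Weiss model describes $N$ binary spins, each of which interacts equally with all the others. It is one of the simplest models with a phase transition. Read as a model of voting, it has a coupling parameter $\beta$ which measures social cohesion, and this leads to the problem of estimating $\beta$ from observed votes.

Comets and Gidas [5] studied the maximum likelihood estimator for one observation. For $n$ independent observations and fixed $N$, the estimator is consistent and asymptotically normal [2]. It solves the equation $\mathbb E_{\beta,N}S^2=T$, where $S$ is the voting margin and the sufficient statistic $T$ is the sample mean of $S^2$. The left hand side involves a sum whose length grows with $N$. Closed-form approximations of such equations have also been studied for Ising models on random graphs [16].

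Ballesteros, Naumkin and Toth [3] replace $\mathbb E_{\beta,N}S^2$ by its leading term for large $N$. The resulting estimator has constant cost and two drawbacks: it converges to a value slightly different from $\beta$, and it is undefined near the critical point $\beta=1$. It is natural to ask whether a better formula removes the bias, or makes it exponentially small in $N$, at constant cost.

We show that no function of $T$ in a very large class does so. The class allows the standard special functions on compact intervals and real constants tuned to each $N$. The obstruction is that the $1/N$ expansion of $\mathbb E_{\beta,N}S^2$ cannot satisfy an algebraic differential equation of given order and degree beyond an explicit power of $1/N$.

Differential transcendence has recently been proved for lattice Ising models, by Luo and Tian in a non-zero field [14] and by Li, Li, Qi and Sun in three dimensions [12]. Those results exclude exact equations for infinite systems. In the Curie-Weiss model, $\mathbb E_{\beta,N}S^2$ is differentially algebraic for every $N$, and so are its high and low temperature limits. Any obstruction must therefore be quantitative. We know of no earlier lower bound on the bias of constant-cost estimators in this model.

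The proof first treats a single population size. A differential equation at zero field forces a relation, to high order, for the model in an external field. At a suitable imaginary coupling, that model is a finite combination of product measures, for which the relation is impossible. A determinant then carries the conclusion to all large populations and to both regimes.

Several ingredients are classical. We separate exponents in the spirit of Ostrowski's work on Dirichlet series [18]. The decomposition at imaginary coupling is the Gauss sum identity behind atomic cat states [1]. Wronskians are used as in Waring's problem for polynomials [17], and our determinant is related to those used in Diophantine approximation over differential fields, a subject begun by Kolchin [11].

The main results of the article are Theorems 7 and 8, the lower and the upper bound. Theorem 9 treats the critical window by a separate argument, which combines known results on o-minimal structures with a theorem of Jaoui and Kirby [9].

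Section 2 recalls the model. Section 3 defines the estimators and states the results. Section 4 proves the two main theorems, and Section 5 deals with the critical window. Auxiliary results are in the Appendix.

## 2 The Curie-Weiss Model

The groups in [3] do not interact and are estimated separately, so we consider a single group.

**Definition 1.** Let $N\in\mathbb N$ and $\beta\in\mathbb R$. The *Curie-Weiss model* is the probability measure
$$\mathbb P_{\beta,N}(X_1=x_1,\dots,X_N=x_N)=Z_{\beta,N}^{-1}\exp\Big(\frac{\beta}{2N}\Big(\sum_{i=1}^Nx_i\Big)^2\Big),\qquad x\in\{-1,1\}^N,$$
where $Z_{\beta,N}$ is the partition function. The *voting margin* is $S=X_1+\dots+X_N$.

The high temperature regime is $\beta<1$ and the low temperature regime is $\beta>1$. For $\beta\ge0$, let $m=m(\beta)$ be the largest solution of $m=\tanh(\beta m)$. Then $m=0$ for $\beta\le1$, and $\beta=\operatorname{artanh}(m)/m$ for $\beta>1$.

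For $\beta>0$, we use the Hubbard-Stratonovich representation (see the proof of [3, Proposition 20]). There is a real random variable $z$ with density proportional to
$$e^{-N\Phi(z)},\qquad \Phi(z)=\frac{z^2}{2\beta}-\ln\cosh z,\tag{1}$$
such that, given $z$, the votes are i.i.d. with mean $\tanh z$.

## 3 Estimation of $\beta$ at Constant Cost

### 3.1 The Estimators

**Definition 2.** Let $T$ be the mean of $S^2$ over $n$ independent observations, and let $g:\mathbb R\to\mathbb R$. If $g$ is continuous at $\mathbb E_{\beta,N}S^2$, then $g(T)$ converges in probability to $g(\mathbb E_{\beta,N}S^2)$ as $n\to\infty$. In that case we call
$$\operatorname{bias}_N(g,\beta)=g(\mathbb E_{\beta,N}S^2)-\beta$$
the *bias* of the estimator $g(T)$ at $\beta$.

We give two descriptions of constant cost. The first is computational.

**Definition 3.** A *programme* is a fixed finite list of instructions without loops. It starts from the input $T$ and a vector $\boldsymbol a$ of real constants of fixed length. Each instruction does one of the following:

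1. It adds, subtracts, or multiplies two stored numbers.
2. It branches on the sign of a stored number.
3. It applies $1/x$, $\exp$, $\ln$, or a special function to a stored number, returning $0$ outside the domain.

A *special function* is the restriction to a compact interval of one component of a solution of a polynomial system $\varphi'=\Psi(\varphi)$, defined on a neighbourhood of that interval. A programme is *elementary* if it uses no special functions. We write $g_{\boldsymbol a}$ for the function of $T$ it computes.

The constants $\boldsymbol a$ may depend on $N$ and $n$ in any way, and computing them is free. Special functions include the trigonometric, error, Bessel, and parabolic cylinder functions, as well as $m$, on compact intervals without singularities.

The second description is more general and comes with a measure of complexity.

**Definition 4.** Let $r,d,p\in\mathbb N$. A function $g:\mathbb R\to\mathbb R$ is of *type* $(r,d,p)$ if $\mathbb R$ can be cut into at most $p$ open intervals and their endpoints so that, on each interval, $g$ is smooth, $g^{(r)}$ is monotone, and
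$$Q\big(y,g(y),g'(y),\dots,g^{(r)}(y)\big)=0$$
for a non-zero real polynomial $Q$ of total degree at most $d$. The polynomial may depend on the interval.

**Remark 5.** The type is unchanged by rescaling the argument. The estimator in [3, Definition 10] equals $1-N/T$ at high temperature. At low temperature it equals $g(y)=\operatorname{artanh}(\sqrt y)/\sqrt y$ with $y=T/N^2$, and $(1-y)(2yg'+g)=1$. If we set it to $0$ wherever it is undefined or infinite, it is of type $(1,3,5)$ for all $N$.

The monotonicity condition cannot simply be dropped: the smooth solutions of Rubel's fourth-order equation [20] approximate every continuous function arbitrarily well.

### 3.2 Main Results of the Article

**Proposition 6.** *For every programme there are $r,d,p$ such that $g_{\boldsymbol a}$ is of type $(r,d,p)$ for all $\boldsymbol a$.*

**Theorem 7.** *For each $r\in\mathbb N$ there is a constant $C_r$ with the following property. Let $d,p\in\mathbb N$, let $I\subset(0,\infty)$ be an interval of positive length, and set*
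$$K=C_r\,d^{9r+12}.$$
*There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every $g$ of type $(r,d,p)$, some $\beta\in I$ satisfies:*

1. $|\operatorname{bias}_N(g,\beta)|\ge cN^{-K}$.
2. $\mathbb P\{|g(T)-\beta|<cN^{-K}\}\le2\exp(-c\,nN^{-2K-2})$ *for all $n\in\mathbb N$, when the sample is drawn from $\mathbb P_{\beta,N}$.*

By Proposition 6, no programme in $T$ has bias smaller than every power of $1/N$ throughout an interval. The second statement shows that letting the constants depend on $n$ does not help. The next theorem shows that every fixed power can be attained.

**Theorem 8.** *Let $I$ be a compact interval in $(0,1)$ or in $(1,\infty)$.*

1. *For each $r\in\mathbb N$ there are $c_r,d_r>0$ such that the following holds for $d\ge d_r$ and $k=\lfloor c_rd^{r/2}\rfloor$. There are $p\in\mathbb N$ and functions $g_N$ of type $(r,d,p)$ with*
$$\sup_{\beta\in I}|\operatorname{bias}_N(g_N,\beta)|=O(N^{-k}).$$
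*The asymptotic variance of $g_N(T)$ is $1+O(N^{-k})$ times that of the maximum likelihood estimator, uniformly on $I$.*
2. *For every $k\in\mathbb N$, some elementary programme, with constants depending on $N$, has bias $O(N^{-k})$ uniformly on $I$.*

For fixed $r$ and large $d$, the best exponent of $1/N$ therefore lies between constant multiples of $d^{r/2}$ and $d^{9r+12}$. It is polynomial in the degree of the equation, with a power that grows linearly in the order.

Near the critical point, elementary programmes do much worse.

**Theorem 9.** *For every elementary programme there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all $\boldsymbol a$, some $\beta$ with $|\beta-1|\le N^{-1/2}$ satisfies*
$$|\operatorname{bias}_N(g_{\boldsymbol a},\beta)|\ge cN^{-1/2}.$$

The constant guess $1$ has error at most $N^{-1/2}$ in this window. Even with unlimited data, an elementary programme in $T$ improves on it by at most a constant factor in the worst case.

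**Remark 10.** The lower bounds concern functions of $T$, which is the setting of [2] and [3]. They do not cover estimators that use other statistics, such as the pseudolikelihood estimator [4]. We do not determine the exact power of $d$ between $r/2$ and $9r+12$, and the constant in Theorem 9 is not explicit.

## 4 Proofs of Proposition 6 and Theorems 7 and 8

The notation $O_r$ indicates constants depending only on $r$. Other constants may depend on $I,r,d,p,k$, but never on $N$, $n$, $\beta$, or $g$. We write $\|Q\|$ for the largest absolute value of a coefficient of $Q$.

### 4.1 Proof of Proposition 6

All stored numbers are functions of $(\boldsymbol a,T)$ definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. By Theorem 16(1), for each $\boldsymbol a$ we can cut $\mathbb R$ into boundedly many intervals on which the branch taken is constant, and on which each function call stays inside or outside its domain.

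On such an interval, collect the stored numbers in a vector $u(T)$. Add the reciprocal of the argument of each logarithm, and the remaining components of $\varphi$ for each special function. By induction over the instructions, $u'=P(u)$, where $P$ is one of finitely many polynomial maps independent of $\boldsymbol a$. Hence $g_{\boldsymbol a}^{(j)}=R_j(u)$ for polynomials $R_j$ determined by $P$.

If $r$ bounds the length of $u$, then $R_0,\dots,R_r$ are algebraically dependent. This gives finitely many equations, one for each $P$. Finally, $g_{\boldsymbol a}^{(r)}$ is definable, so boundedly many further cuts make it monotone on each interval. ∎

### 4.2 Asymptotic Expansion of the Moments

Set $M_j=\mathbb E_{\beta,N}(S/N)^{2j}$ and $\theta_N=M_1$. For $\beta\ge0$, $\beta\ne1$, define
$$\chi=\frac1{1-\beta(1-m^2)},\qquad v=\beta\chi.$$
Then $\chi=1+v(1-m^2)>0$, and differentiation in $\beta$ gives
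$$m'=m(1-m^2)\chi,\qquad v'=\chi^2-2v^2mm'.\tag{2}$$
So the derivative of a polynomial in $(v,m)$ is again such a polynomial, and its degree is larger by at most a constant.

**Lemma 11.** *There are polynomials $f_{j,k}$ of degree $O_j(k+1)$, the same for both regimes, such that*
$$M_j\sim\sum_{k\ge0}f_{j,k}(v,m)N^{-k}.$$
*The expansion holds at $\beta=0$ and uniformly on compact subsets of $(0,1)\cup(1,\infty)$. On these subsets it can be differentiated term by term. Moreover, $f_{1,0}=m^2$ and $f_{1,1}(v,0)=1+v$.*

*Proof.* The conditional expectation of $(S/N)^{2j}$ given $z$ is a polynomial in $1/N$ and $\tanh^2z$. For $j=1$, it is $N^{-1}+(1-N^{-1})\tanh^2z$. It therefore suffices to expand $\mathbb E\tanh^{2l}z$.

The function $\Phi$ in (1) is minimal exactly at $\pm\beta m$, where $\Phi''=1/v$. For $\beta>1$, we restrict to $z>0$ by symmetry. With $z=\beta m+s/\sqrt N$,
$$-N\big(\Phi(z)-\Phi(\beta m)\big)=-\frac{s^2}{2v}+\sum_{i\ge3}\kappa_i(m)\frac{s^i}{i!}N^{1-i/2}.$$
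Here $\kappa_i(m)=(\ln\cosh)^{(i)}(\beta m)$ is a polynomial of degree $i$ in $m$, because $\tanh(\beta m)=m$. The Taylor coefficients of $\tanh$ at $\beta m$ are polynomials in $m$ for the same reason.

By Laplace's method, we expand in powers of $N^{-1/2}$ and integrate against a centred Gaussian of variance $v$. The coefficient of $N^{-i/2}$ is a polynomial in $(s,m)$ of degree $O_l(i+1)$, with the parity of $i$ in $s$. Odd $i$ drop out, and even $i$ give polynomials in $(v,m)$. The series for the normalising integral begins with $1$, so the quotient has the same form. The two stated coefficients can be read off directly.

At $\beta=0$ we have $v=m=0$. The series for $\mathbb E\tanh^{2l}z$ then vanishes for $l\ge1$, which is correct for independent votes.

Finally,
$$M_j'=\tfrac N2(M_{j+1}-M_1M_j).\tag{3}$$
Thus every derivative of $M_j$ has a locally uniform expansion in powers of $N$. Integrating in $\beta$ identifies it with the termwise derivative. ∎

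For a compact interval $I$ inside one regime, put $\nu=1$ at high temperature and $\nu=2$ at low temperature, and set
$$\vartheta_N(\beta)=N^{-\nu}\,\mathbb E_{\beta,N}S^2.$$
By Lemma 11, $\vartheta_N$ converges with all its derivatives, uniformly on $I$, to $1/(1-\beta)$ or to $m(\beta)^2$, respectively. Both limits have positive derivative. Hence, for large $N$, the derivatives of any fixed order of $\vartheta_N$ and of its inverse are bounded uniformly in $N$.

### 4.3 Differential Equations for a Single Population Size

**Proposition 12.** *Let $r,d\in\mathbb N$. There is a threshold of size $O_r(d^{4r+4})$ such that the following holds for all $N$ above it. If $Q\ne0$ has degree at most $d$, then the function*
$$\beta\mapsto Q\big(\beta,\theta_N(\beta),\dots,\theta_N^{(r)}(\beta)\big)$$
*is not identically zero. It vanishes at $\beta=0$ to order less than $L=(d+1)\big((r+1)dN^2+1\big)$.*

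*Proof.* Put $q=r+2$, $h=(r+1)d$, and
$$A=\binom{h+q-1}{q-1},\qquad B=2qhA+qA^2,\qquad U=A+B.$$
We assume $N>(U+1)^2$. Since $h\le A=O_r(d^{r+1})$, this threshold is $O_r(d^{4r+4})$.

**Step 1: reduction to a homogeneous equation.** Let $s=2\beta/N$ and
$$Y(s)=\frac12\sum_{j=0}^N\binom Nje^{-sj(N-j)}.$$
Then $Z_{\beta,N}=2e^{\beta N/2}Y(s)$, so $\theta_N=1+4N^{-2}Y'/Y$.

The $i$-th derivative of $Y'/Y$ is $Y^{(i+1)}/Y$ plus a polynomial of degree at most $i+1$ in $Y'/Y,\dots,Y^{(i)}/Y$. This substitution is triangular and therefore invertible. Consequently,
$$Y^h\,Q\big(\beta,\theta_N,\dots,\theta_N^{(r)}\big)=\sum_{i=0}^ds^iH_i\big(Y,Y',\dots,Y^{(q-1)}\big),$$
where the polynomials $H_i$ are homogeneous of degree $h$ and not all zero.

The right hand side is a linear combination of the $L$ linearly independent functions $s^ie^{-ks}$, $0\le i\le d$, $0\le k\le hN^2$. These solve a linear differential equation of order $L$ with constant coefficients, so a non-trivial combination vanishes to order less than $L$. It therefore suffices to derive a contradiction from
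$$H\big(Y,Y',\dots,Y^{(q-1)}\big)\equiv0,\tag{4}$$
where $H\neq0$ is homogeneous of degree $h$.

**Step 2: introducing an external field.** Define
$$F(x,y)=\sum_{j=0}^N\binom Njx^jy^{j^2},\qquad G=H\big(F,\mathcal DF,\dots,\mathcal D^{q-1}F\big),$$
where $\mathcal D=x\partial_x(x\partial_x-N)$, so that $\mathcal Dx^j=j(j-N)x^j$. We claim that (4) implies
$$x^{U+1}\ \text{divides}\ G(x,y).\tag{5}$$

Merge the terms $j$ and $N-j$ in $Y$. Then the left hand side of (4) is a sum over tuples $(j_1,\dots,j_h)$ with $0\le j_i\le N/2$. A tuple contributes a multiple of $e^{-s(N\sigma-\rho)}$, where $\sigma=\sum j_i$ and $\rho=\sum j_i^2$. If $\sigma\le U$, it contributes the same multiple of $x^\sigma y^\rho$ to $G$.

For $\sigma\le U$, we have $0\le\rho\le U^2<N$. The exponent $N\sigma-\rho$ thus determines $(\sigma,\rho)$, and it is at most $NU$.

For $\sigma>U$, lower the $j_i$ until their sum is $U+1$. As $j(N-j)$ increases on $[0,N/2]$, this shows
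$$N\sigma-\rho\ge N(U+1)-(U+1)^2>NU.$$

Hence, for $\sigma\le U$, the coefficient of $x^\sigma y^\rho$ in $G$ equals that of $e^{-s(N\sigma-\rho)}$ in (4). This proves (5).

**Step 3: an imaginary coupling.** Let $y_0=-e^{\pi\mathrm i/q}$ and $\zeta=y_0^2=e^{2\pi\mathrm i/q}$. The sequence $y_0^{j^2}$ has period $q$, so
$$y_0^{j^2}=\sum_{l=0}^{q-1}\gamma_l\zeta^{lj},\qquad\gamma_l=\frac1q\sum_{j=0}^{q-1}y_0^{j^2-2lj}=y_0^{-l^2}\gamma_0.$$
The $\gamma_l$ have equal modulus and cannot all vanish, so none of them vanishes. The binomial theorem gives
$$F(x,y_0)=\sum_{l=0}^{q-1}\gamma_l(1+\zeta^lx)^N.$$

Let $w(x)=x/(1+x)^2$. A direct calculation yields
$$\mathcal D\big[(1+x)^Nw^k\big]=(1+x)^N\big[k(k-N)w^k-(N-2k)(N-2k-1)w^{k+1}\big].$$
Since $N\ge2q$, it follows that $\mathcal D^i(1+x)^N=(1+x)^N\phi_i(w(x))$ for $i<q$, where $\phi_i$ is a polynomial of degree exactly $i$.

Set $N'=N-2(q-1)$ and $u_l=(1+\zeta^lx)^{N'}$. As $\mathcal D$ commutes with rescaling $x$,
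$$\mathcal D^iF(x,y_0)=\sum_{l=0}^{q-1}P_{il}(x)u_l,\qquad P_{il}(x)=\gamma_l(1+\zeta^lx)^{2(q-1)}\phi_i\big(w(\zeta^lx)\big).$$
The $P_{il}$ are polynomials of degree at most $2q$. Up to a non-zero factor, $\det(P_{il})$ is the Vandermonde determinant of the functions $w(\zeta^lx)$. These have different poles, so the matrix is invertible over $\mathbb C(x)$. Therefore, in multi-index notation,
$$G(x,y_0)=\sum_{|\alpha|=h}c_\alpha(x)\,u^\alpha,\tag{6}$$
where the $c_\alpha$ are polynomials of degree at most $2qh$, not all zero. We discard the zero terms. At most $A$ terms remain.

**Step 4: a Wronskian bound.** Let $\Pi(x)=\prod_l(1+\zeta^lx)$. The $i$-th derivative of $c_\alpha u^\alpha$ is $u^\alpha\Pi^{-i}$ times a polynomial of degree at most $2qh+iq$. So the Wronskian of any $b\le A$ terms of (6) has the form
$$\Pi^{-b(b-1)/2}\,R(x)\prod u^\alpha,\qquad R\in\mathbb C[x],\quad\deg R\le B,\tag{7}$$
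where the product runs over the chosen terms.

We first show that the terms of (6) are linearly independent over $\mathbb C$. Otherwise, choose a minimal dependent family and two of its indices $\alpha\ne\alpha'$. Omitting either one leaves a basis of the same space. The two Wronskians are thus non-zero and proportional, and (7) gives
$$R\,u^{\alpha'}=\tilde R\,u^{\alpha}$$
with non-zero polynomials $R,\tilde R$ of degree at most $B$. Choose $l$ with $\alpha_l\ne\alpha'_l$ and compare the orders of vanishing at $x=-\zeta^{-l}$. We obtain $N'\le B$, contrary to $N>(U+1)^2$.

The Wronskian of all the terms is therefore non-zero. By (7), it vanishes at $x=0$ to order at most $B$. It is unchanged if we replace one term by the sum $G(x,y_0)$. By (5), it then vanishes to order at least $U+1-(A-1)=B+2$. This is a contradiction. ∎

### 4.4 From One Population Size to All Large Ones

**Proposition 13.** *Let $r,d\in\mathbb N$. There are integers $L$ and $K_0=O_r(d^{9r+12})$ with the following property. Every compact interval $I$ of positive length in $(0,1)$ or $(1,\infty)$ has a compact subinterval $I'$ of positive length such that, for some $c>0$,*
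$$\max_{0\le i<L}\Big|\frac{\mathrm d^i}{\mathrm d\beta^i}Q\big(\beta,\vartheta_N,\dots,\vartheta_N^{(r)}\big)\Big|\ge c\,\|Q\|\,N^{-K_0}$$
*for all large $N$, all $\beta\in I'$, and all $Q$ of degree at most $d$.*

*Proof.* Fix $N_1=O_r(d^{4r+4})$ above the threshold in Proposition 12, and let $L=O_r(d^{8r+10})$ be the corresponding order bound. Let $\pi_1,\dots,\pi_D$ be the monomials of degree at most $d$ in $r+2$ variables, so $D=O_r(d^{r+2})$. Consider the $L\times D$ matrix with entries
$$\frac{\mathrm d^i}{\mathrm d\beta^i}\pi_j\big(\beta,\theta_N,\dots,\theta_N^{(r)}\big),\qquad0\le i<L,\quad1\le j\le D.$$
By Proposition 12, it has rank $D$ when $N=N_1$ and $\beta=0$. Choose $D$ rows which are independent there. Let $\Delta_N(\beta)$ be the determinant of these same rows for arbitrary $N$ and $\beta$.

The number $\theta_N^{(i)}(0)$ is $N^{-2}(2N)^{-i}$ times the $(i+1)$-th cumulant of $S^2$ for independent votes. This cumulant is a polynomial in $N$. So each entry at $\beta=0$ becomes a polynomial in $N$ after multiplication by $N^{L+(r+2)d}$. Set
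$$K_0=D\big(L+(r+2)d\big)=O_r(d^{9r+12}).$$
Then $N^{K_0}\Delta_N(0)$ is a polynomial in $N$. It is not the zero polynomial, since it does not vanish at $N_1$.

By (3), $\Delta_N$ is a fixed polynomial in $\beta$, $N$, and the moments $M_j$. Lemma 11 gives an expansion
$$\Delta_N(\beta)\sim\sum_k\Delta^{[k]}\big(\beta,m(\beta)\big)N^{-k}$$
with finitely many negative $k$. The $\Delta^{[k]}$ are rational functions of two variables whose denominators are powers of $1-\beta(1-m^2)$. The same functions serve at $\beta=0$ and in both regimes. Comparison with the exact formula at $\beta=0$ shows that
$$\Delta^{[k]}(0,0)\ne0\quad\text{for some }k\le K_0.$$

For this $k$, the function $\Delta^{[k]}(\beta,m(\beta))$ does not vanish identically on $I$. At high temperature, this is because $\Delta^{[k]}(\beta,0)$ is a non-zero rational function. At low temperature, it is because $\beta=\operatorname{artanh}(m)/m$ is a transcendental function of $m$.

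Take the smallest index whose coefficient does not vanish identically on $I$, and let $I'$ avoid the zeros of that coefficient. Then $|\Delta_N|\ge cN^{-K_0}$ on $I'$ for large $N$.

Replacing $\theta_N$ by $\vartheta_N=N^{2-\nu}\theta_N$ multiplies each column by a non-negative power of $N$, so the lower bound persists. The entries of the new matrix are bounded uniformly in $N$. Cramer's rule, applied to the coefficient vector of $Q$, proves the claim. ∎

### 4.5 Proof of Theorem 7

Shrink $I$ to a compact interval inside one regime. Apply Proposition 13 with degree $2rd$ to obtain $I'$, $L$, and $K_0$. Choose $C_r$ so that $K\ge2(r+1)K_0$ for all $d$.

We rescale the argument of $g$, so that the estimator is $g(T/N^\nu)$. Let $f$ be the inverse of $\vartheta_N$. The length of $\vartheta_N(I')$ is bounded below. It therefore contains an interval $J$, of length bounded below independently of $N$ and $g$, which lies within one of the intervals of Definition 4. Let $Q$ be the corresponding polynomial, normalised by $\|Q\|=1$.

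Let $\delta=c_1N^{-K}$, with $c_1>0$ to be chosen. Suppose that
$$\text{every closed subinterval of }J\text{ of length }\delta\text{ contains a point where }|g-f|\le\delta.\tag{8}$$
By Lemma 14, on the middle third of $J$,
$$|g^{(j)}-f^{(j)}|\le C\delta^{1/(r+1)},\qquad0\le j\le r.$$
As $Q$ vanishes along $g$, we have $|Q(y,f,\dots,f^{(r)})|\le C\delta^{1/(r+1)}$ there.

Let $Q^*$ be the polynomial of degree at most $2rd$ given by Lemma 15. Its norm lies between two positive constants, because $Q\mapsto Q^*$ is a fixed injective linear map. The function
$$R(\beta)=Q^*\big(\beta,\vartheta_N,\dots,\vartheta_N^{(r)}\big)$$
satisfies $|R|\le C\delta^{1/(r+1)}$ on a subinterval of $I'$ whose length is bounded below. Its derivative of order $2L$ is bounded uniformly in $N$.

Apply Lemma 14 again, this time to the pair of functions $0$ and $R$, and with $2L-1$ in place of $r$. At the midpoint of the subinterval, we obtain
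$$\max_{0\le i<L}|R^{(i)}|\le C\delta^{1/(2r+2)}\le Cc_1^{1/(2r+2)}N^{-K_0}.$$
For small $c_1$, this contradicts Proposition 13. So (8) is false, and $|g-f|>\delta$ throughout some subinterval of $J$ of length $\delta$.

Let $y_*$ be the centre of this subinterval, and set $\beta=f(y_*)$. Then $\mathbb E\,T/N^\nu=y_*$, and $g$ is continuous at $y_*$. If $\Lambda\ge1$ is a uniform bound for $|f'|$, then
$$|g(y)-\beta|\ge\delta/2\quad\text{whenever}\quad|y-y_*|\le\delta/(2\Lambda).$$
Taking $y=y_*$ proves statement 1. Since $0\le S^2/N^\nu\le N$, Hoeffding's inequality gives
$$\mathbb P\big\{|T/N^\nu-y_*|>\delta/(2\Lambda)\big\}\le2\exp\Big(-\frac{n\delta^2}{2\Lambda^2N^2}\Big),$$
which proves statement 2. ∎

### 4.6 Proof of Theorem 8

Choose a compact interval $I_1$ in the same regime with $I$ in its interior. Let $\vartheta_{N,k}$ be the expansion of $\vartheta_N$ truncated before the term of order $N^{-k}$. By Lemma 11, it is a polynomial in $(v,m)$ of degree $O(k)$, and
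$$\vartheta_N-\vartheta_{N,k}=O(N^{-k})\quad\text{in }C^1(I_1).$$
For large $N$, the derivative of $\vartheta_{N,k}$ is bounded below by a positive constant on $I_1$. Define $g_N(T)$ to be the solution $\beta\in I_1$ of
$$\vartheta_{N,k}(\beta)=T/N^\nu\tag{9}$$
when there is one, and $0$ otherwise. For the remaining small $N$, set $g_N=0$.

The bias is $O(N^{-k})$ uniformly on $I$. By the delta method, the ratio of the asymptotic variance to that of the maximum likelihood estimator is the square of
$$\frac{\mathrm d}{\mathrm d\beta}g_N\big(\mathbb E_{\beta,N}S^2\big)=1+O(N^{-k}).$$

To determine the type, put $d_1=\lfloor d/(2r)\rfloor$. Consider the monomials of degree at most $d_1$ in $\beta,\vartheta_{N,k},\dots,\vartheta_{N,k}^{(r)}$. By (2) and $\beta=v/\chi$, multiplication by $\chi^{d_1}$ turns them into polynomials in $(v,m)$ of degree $O_r(d_1k)$. They therefore span a space of dimension $O_r(d_1^2k^2)$.

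There are at least $d_1^{r+2}/(r+2)!$ such monomials. If $k\le c_rd^{r/2}$ with $c_r$ small, and $d\ge d_r$, they are linearly dependent. So $\vartheta_{N,k}$ solves an equation of order at most $r$ and degree at most $d_1$. By Lemma 15, its inverse solves one of degree at most $d$.

For fixed $k$, the functions $g_N$ belong to one family definable in $\mathbb R_{\exp}$. By Theorem 16(1), $g_N^{(r)}$ is monotone on each of boundedly many intervals. This proves statement 1.

For statement 2, regard (9) as an equation for $\beta$ at high temperature and for $m$ at low temperature. Its left hand side is then an explicit elementary function of the unknown, with first derivative bounded below and second derivative bounded. With $y=T/N^\nu$, the starting values $\beta=1-1/y$ and $m=\sqrt y$ are within $O(1/N)$ of the solution, uniformly for $y$ near $\vartheta_N(I)$. After $\lceil\log_2k\rceil$ steps of Newton's method, the error is $O(N^{-k})$. These steps, followed at low temperature by $\beta=\operatorname{artanh}(m)/m$, form an elementary programme. ∎

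## 5 The Critical Window

*Proof of Theorem 9.* For $\tau\in[-1,1]$, set $\mu_N(\tau)=N^{-3/2}\,\mathbb E_{1+\tau/\sqrt N,\,N}S^2$. Substitute $z=N^{-1/4}x$ in (1). Since $z^2/2-\ln\cosh z\ge c\min\{z^4,z^2\}$, dominated convergence gives the second moment of the familiar quartic limit law (cf. [8]):
$$\mu_N(\tau)\longrightarrow\mu(\tau)=\frac{\int_{\mathbb R}x^2e^{\tau x^2/2-x^4/12}\,\mathrm dx}{\int_{\mathbb R}e^{\tau x^2/2-x^4/12}\,\mathrm dx}.$$
Integration by parts shows that the fourth moment of this law is $3+3\tau\mu$. Hence $\mu$ solves the Riccati equation
$$2\mu'=3+3\tau\mu-\mu^2.\tag{10}$$

Suppose the theorem fails. Then there are $N_j\to\infty$ and constants $\boldsymbol a_j$ such that the functions
$$G_j(y)=\sqrt{N_j}\,\big(g_{\boldsymbol a_j}(N_j^{3/2}y)-1\big)$$
satisfy $G_j(\mu_{N_j}(\tau))\to\tau$ for all $\tau\in[-1,1]$ outside a countable set. The exceptions come from the finitely many discontinuities of each $G_j$.

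Fix a closed rectangle whose interior contains the curve $\{(\tau,\mu(\tau)):|\tau|\le1\}$. Let $\Gamma_j$ be the closure of the part of $\{(G_j(y),y):y\in\mathbb R\}$ in this rectangle. These sets belong to a single family definable in $\mathbb R_{\exp}$. Along a subsequence, they converge in the Hausdorff metric to a compact set $\Gamma$ containing the curve. By Theorem 16(2), $\Gamma$ is definable.

Each $\Gamma_j$ consists of boundedly many points and monotone arcs. Its $\eta$-neighbourhood thus has area $O(\eta)$ for small $\eta$, uniformly in $j$, and so $\Gamma$ has area zero. By cell decomposition, $\Gamma$ is a finite union of points, segments on which $\tau$ is constant, and graphs of continuous definable functions of $\tau$. By Baire's theorem, one of these functions equals $\mu$ on an interval.

By Theorem 16(3), on a smaller interval $\mu$ is a coordinate of a non-singular solution of a system of exponential polynomial equations. The complex implicit function theorem extends it to an exponentially algebraic holomorphic function. By (10) and Theorem 17(1), $\mu$ is elementary in the sense of Liouville. Then
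$$W(\tau)=\exp\Big(\frac12\int\mu(\tau)\,\mathrm d\tau-\frac{3\tau^2}8\Big)$$
is a non-zero Liouvillian function. By (10), it solves $W''=\frac9{16}\tau^2W$. This contradicts Theorem 17(2). ∎

## Appendix

We prove two elementary lemmas and then state the results from the literature used above.

**Lemma 14.** *Let $J$ be a bounded interval of length at least $\ell$, and let $f,g$ be smooth on $J$, with $g^{(r)}$ monotone and $|f^{(r+1)}|\le C_0$. There are $\delta_0,C>0$, depending only on $r,\ell,C_0$, with the following property. If $0<\delta\le\delta_0$ and every closed subinterval of length $\delta$ contains a point where $|g-f|\le\delta$, then on the middle third of $J$,*
$$|g^{(j)}-f^{(j)}|\le C\delta^{1-j/(r+1)},\qquad0\le j\le r.$$

*Proof.* Let $u=g-f$ and $\eta=\delta^{1/(r+1)}\ge\delta$. Any subinterval of length $(2r+2)\eta$ contains $r+1$ points, at mutual distances at least $\eta$, where $|u|\le\delta$. By the mean value theorem for divided differences, it contains for each $j\le r$ a point $\xi$ with
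$$|u^{(j)}(\xi)|\le C\delta\eta^{-j}=C\eta^{r+1-j}.$$

Let $y$ be further than $(2r+2)\eta$ from the ends of $J$, and take such points for $j=r$ on both sides of $y$. At both points, $g^{(r)}$ is within $C\eta$ of $f^{(r)}(y)$. Monotonicity gives $|u^{(r)}(y)|\le C\eta$.

Now descend in $j$, integrating $u^{(j+1)}$ from a nearby point $\xi$. This gives $|u^{(j)}|\le C\eta^{r+1-j}$. Each step loses a length $O(\eta)$ at the ends, so the middle third remains if $\delta_0$ is small. ∎

**Lemma 15.** *Let $r,d\in\mathbb N$. There is an injective linear map $Q\mapsto Q^*$, from polynomials of degree at most $d$ in $r+2$ variables to those of degree at most $2rd$, such that*
$$Q^*\big(\beta,\vartheta,\dots,\vartheta^{(r)}\big)=(\vartheta')^{(2r-1)d}\,Q\big(y,f,\dots,f^{(r)}\big),\qquad y=\vartheta(\beta),$$
*whenever $\vartheta$ is smooth, $\vartheta'\ne0$, and $f$ is its inverse.*

*Proof.* By induction, $f^{(j)}(y)=P_j(\vartheta',\dots,\vartheta^{(j)})/(\vartheta')^{2j-1}$ for $j\ge1$, where $P_j$ is homogeneous of degree $j-1$. After multiplication by $(\vartheta')^{2r-1}$, each of $1,y,f,\dots,f^{(r)}$ becomes a polynomial of degree at most $2r$. This defines $Q^*$. The substitution is an involution of the set $\{\vartheta'\ne0\}\subset\mathbb R^{r+2}$, so $Q^*=0$ implies $Q=0$. ∎

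A set is *definable* in $\mathbb R_{\exp}$ if it is described by a first-order formula in $+$, $\cdot$, $<$, $\exp$, and real constants. The structure $\mathbb R_{\mathrm{an},\exp}$ also admits restrictions of analytic functions to compact boxes.

**Theorem 16.**

1. *([21], [7]; see [6].) The structures $\mathbb R_{\exp}$ and $\mathbb R_{\mathrm{an},\exp}$ are o-minimal, so definable sets admit finite cell decompositions. In a definable family, subsets of $\mathbb R$ have boundedly many components, and functions of one variable are continuous and monotone on the intervals between boundedly many points.*
2. *([15], [13].) A Hausdorff limit of members of a uniformly bounded definable family of compact sets is definable in the same o-minimal structure.*
3. *([21], [10].) If a function on an interval is definable in $\mathbb R_{\exp}$, then on some subinterval it is the first coordinate of a smooth solution $\boldsymbol y(\tau)\in\mathbb R^l$ of $l$ real polynomial equations in $\tau,\boldsymbol y$ and their exponentials, with non-singular Jacobian in $\boldsymbol y$.*

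Following [9], a holomorphic function is *exponentially algebraic* if it is locally definable in the real field with the restricted complex exponential.

**Theorem 17.**

1. *(Jaoui and Kirby [9, Theorem A], in the case of Riccati equations.) An exponentially algebraic solution of a Riccati equation with polynomial coefficients is elementary in the sense of Liouville.*
2. *(Liouville; see [19].) Bessel's equation has a non-zero Liouvillian solution only if its order lies in $\frac12+\mathbb Z$. In particular, $W''=a\tau^2W$ with $a\ne0$, which reduces to Bessel's equation of order $\frac14$, has none.*
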